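# Cautious Swaps and Strategy-Proofness in Single-Peaked Housing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers housing markets in which each agent owns one resource and has strict preferences that are single-peaked along a common axis. In this domain, the Top Trading Cycle algorithm (TTC) and Crawler are only two of many individually rational, Pareto-optimal and strategy-proof procedures. We determine exactly which allocations such procedures can return, under two further requirements that TTC and Crawler both meet. One is non-bossiness. The other is peak-invariance: the way an agent ranks the other resources does not affect who receives her favourite one.

Call a swap-deal *cautious* if neither agent moves past her favourite resource among those still on the market. We prove that, at every profile, an allocation is returned by some procedure with these five properties if and only if it is an outcome of cautious swap dynamics. In particular, the outcome of every such procedure can be reached by improving bilateral deals. The characterization fails without non-bossiness. Whether peak-invariance can be dropped remains open.

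## 1 Introduction

This paper asks which allocations can be obtained in a *housing market* (Shapley and Scarf, 1974) when agents must be given the incentive to tell the truth. Every agent owns one indivisible resource and must end up with one. We assume that preferences are *single-peaked*: the resources are ordered along an axis, like time slots or houses along a street, and become less attractive as one moves away from an agent's favourite.

With unrestricted strict preferences the answer is known. TTC is the only individually rational, Pareto-optimal and strategy-proof procedure (Ma, 1994), so exactly one allocation is possible at each profile. With single-peaked preferences this uniqueness is lost. Crawler (Bade, 2019) has the same three properties, and whole families of such procedures have been found since. These constructions do not say where the possibilities end.

A second line of work lets the agents trade in pairs, through mutually improving *swap-deals*. Beynier, Maudet, Rey and Shams (2019) proved that these dynamics always reach a Pareto-optimal allocation in the single-peaked domain. They also showed, by an argument specific to each algorithm, that the outcomes of TTC and Crawler are reachable in this way, although some individually rational and Pareto-optimal allocations are not. They concluded by asking for a characterization of the individually rational, Pareto-optimal and strategy-proof procedures on this domain.

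We show that swap dynamics themselves provide such a characterization, at the level of outcomes and under two additional axioms.

**Contributions.** Call a procedure *admissible* if it is individually rational, Pareto-optimal, strategy-proof, non-bossy and peak-invariant. On the unrestricted domain the last two properties add nothing, since TTC has them. In *cautious swap dynamics*, an agent may leave the market when she holds her favourite remaining resource. Two agents may swap when each moves towards her favourite remaining resource without passing it.

Our main result (Theorem 1) is that, at every single-peaked profile, three sets coincide:

- the allocations returned by admissible procedures;
- the outcomes of cautious swap dynamics;
- the allocations returned by an explicit family of polynomial-time procedures, which we call *TTC with stopovers*.

Cautious outcomes thus play, for admissible procedures, the role that the TTC allocation plays in Ma's theorem. It also follows that the reachability of TTC and Crawler is a consequence of their axiomatic properties alone.

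The main difficulty is to obtain a sequence of deals from the axioms. There may be no algorithm to follow: we exhibit an admissible procedure that cannot be run by serving agents one after another on the basis of their current favourites. We instead construct the sequence backwards, using a parity argument.

The theorem does not settle the question of Beynier et al. in its original form. It describes outcomes rather than procedures, and it uses two more axioms. We show that non-bossiness cannot be removed, and we leave the case of peak-invariance open.

**Outline of the paper.** Section 2 discusses related works and Section 3 gives the definitions. Stopovers are introduced in Section 4 and cautious swap dynamics in Section 5. Section 6 proves the characterization, and Section 7 examines its limits. Section 8 concludes.

## 2 Related works

TTC is due to Gale and appears in Shapley and Scarf (1974). Roth (1982) proved it strategy-proof and Ma (1994) characterized it. For unrestricted preferences and without individual rationality, Pápai (2000) and Pycia and Ünver (2017) described the group strategy-proof and Pareto-optimal procedures, the former under an additional axiom. Goel and Tamura (2026) identified the domains on which Ma's theorem holds, and constructed a second procedure on every other domain.

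In the single-peaked domain, Bade (2019) introduced Crawler, which was further studied by Tamura and Hosseini (2022). Liu (2018) obtained a large class of procedures by running TTC on successive subsets of the resources. Huang and Tian (2024) let each agent point to her best resource within a given distance. This yields group strategy-proof procedures ranging from Crawler to TTC. Our stopovers build on their idea of limiting how far an agent may point, with limits that are specific to each agent.

Existing characterizations use stronger requirements to isolate particular procedures. Kurashita (2026) singles out Crawler through the Nash equilibria of its revelation game. That paper also surveys Tamura's characterizations of Crawler and of the obviously strategy-proof procedures. All of these exclude TTC. To our knowledge, the possible outcomes had not been determined for an axiomatic class containing both TTC and Crawler.

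Swap dynamics in housing markets were studied by Damamme et al. (2015). The work closest to ours is that of Beynier et al. (2019), described above. Their decomposition of Crawler into swaps between neighbours is a particular cautious run.

Non-bossiness is due to Satterthwaite and Sonnenschein (1981). Peak-invariance is the special case, for the first-ranked resource, of the *bounded invariance* of Bogomolnaia and Heo (2012). It rules out agents like the brokers of Pycia and Ünver, whose second choice can decide who receives their first.

## 3 Preliminaries

### 3.1 The model

There are $n$ agents and $n$ resources, both numbered $1,\dots,n$. Resources are numbered from left to right along the axis, and agent $i$ initially holds resource $i$. An *allocation* $x=\langle x_1,\dots,x_n\rangle$ gives a different resource $x_i$ to each agent $i$.

Agent $i$ has a strict linear order $\succ_i$ over the resources. A *profile* is a vector $L=\langle\succ_1,\dots,\succ_n\rangle$. We write $top_R(i)$ for the favourite resource of $i$ in a set $R$. Her favourite among all resources is her *peak*. In a *swap-deal*, two agents exchange the resources they hold. The deal is *improving* if both strictly gain.

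### 3.2 Single-peaked preferences

An *interval* is a set of consecutive resources. A *neighbour* of a nonempty interval is a resource outside it and next to one of its ends.

An order is *single-peaked* if, for every $m$, its $m$ best resources form an interval. Such an order is built by starting from any resource and repeatedly appending a neighbour of the set already ranked. Its restriction to any set $R$ decreases on both sides of its best element in $R$. From now on, all preferences and all reports are single-peaked.

The *envy set* of agent $i$ at $x$ is $\{r : r\succ_i x_i\}$. It is either empty or an interval having $x_i$ as a neighbour.

### 3.3 Properties of the procedures

An allocation $x$ is *individually rational* if $x_i\succeq_i i$ for all $i$. It is *Pareto-optimal* if no other allocation is weakly preferred by every agent.

A *procedure* $M$ maps every single-peaked profile $L$ to an allocation $M(L)$. It is individually rational, or Pareto-optimal, if all its outcomes are.

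**Definition 1.** Let $L$ and $L'$ range over pairs of profiles that differ only in the order of one agent $i$, whose order in $L$ is $\succ_i$. A procedure $M$ is

- *strategy-proof* if $M(L)_i\succeq_i M(L')_i$;
- *non-bossy* if $M(L)_i=M(L')_i$ implies $M(L)=M(L')$;
- *peak-invariant* if, whenever $i$ has the same peak in $L$ and $L'$, that resource goes to the same agent in $M(L)$ and $M(L')$.

It is *admissible* if it has these three properties and is individually rational and Pareto-optimal.

The following monotonicity property is standard (Svensson, 1999; Pápai, 2000).

**Lemma 1.** *Let $M$ be strategy-proof and non-bossy, and let $x=M(L)$. If each agent's envy set at $x$ under $L'$ is contained in her envy set at $x$ under $L$, then $M(L')=x$.*

*Proof.* It suffices to change the order of one agent $i$, from $\succ_i$ to $\succ_i'$. Suppose she then receives $r\neq x_i$. Strategy-proofness at the new profile gives $r\succ_i' x_i$. Hence $r\succ_i x_i$, which contradicts strategy-proofness at the old profile. So she receives $x_i$, and non-bossiness applies. ∎

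As on the unrestricted domain, it follows that such a procedure is group strategy-proof. Suppose a joint misreport turns $x$ into $y$, and every member of the group weakly prefers $y$. Give each member $i$ an order that begins by running from $y_i$ to $x_i$. By Lemma 1 the resulting profile yields both $x$ and $y$, so $x=y$.

## 4 Centralized allocation procedures with stopovers

The procedures of this section and the dynamics of the next act on *states*. A state consists of a set $R$ of remaining resources, each held by one remaining agent. The other agents have left with their final resources. In the initial state nobody has left.

### 4.1 TTC with stopovers

Fix for each agent $i$ a set $W_i$ of resources, her *stopovers*, independently of the reports. Suppose that $i$ holds $p$ and that $q=top_R(i)$. If some remaining stopover of $i$ lies strictly between $p$ and $q$, she *points* to the one closest to $p$. Otherwise she points to $q$.

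Each remaining resource now leads to the resource to which its holder points, so there is a cycle. The procedure $M^W$ repeats the following step until everybody has left.

> Choose a cycle. If it has length one, its agent leaves with her resource. Otherwise, every agent on the cycle takes the resource to which she points.

With no stopovers this is TTC.

If every resource is a stopover for every agent, we obtain Crawler. Recall that Crawler selects the leftmost holder whose favourite remaining resource is not on her right. It gives her that resource, and moves each agent she passes to the next remaining resource on the right. This is a succession of cycles of length two between neighbours in $R$, followed by a cycle of length one.

**Example 1.** Let $n=4$. Agent 1 has peak 4 and all other agents have peak 1. Taking $W_1$ to be $\emptyset$, $\{2\}$, $\{3\}$ and $\{2,3\}$ gives, respectively,
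$$\langle4,2,3,1\rangle,\quad\langle4,1,3,2\rangle,\quad\langle4,2,1,3\rangle,\quad\langle4,1,2,3\rangle .$$
The first is the outcome of TTC and the last is that of Crawler.

### 4.2 Admissibility

**Proposition 1.** *For every choice of stopovers $W$, the outcome of $M^W$ does not depend on the order in which cycles are chosen, and $M^W$ is admissible.*

*Proof.* Each step removes an agent or strictly improves all agents on a cycle, so there are at most $n^2$ steps.

*Order of the cycles.* Suppose that $i$ holds $p$ and points to $t$, and that resources other than $p$ and $t$ are removed. We claim that she still points to $t$. This is clear if $t=top_R(i)$. Otherwise, say $p<t<top_R(i)$. She prefers $t$ to every resource on its left, so her new favourite is at least $t$. Moreover, $t$ is still her first remaining stopover to the right of $p$. This proves the claim.

Distinct cycles are disjoint. By the claim, executing one leaves the other in place, and executing both gives the same state in either order. Uniqueness of the outcome follows by induction on the largest possible number of remaining steps.

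*Individual rationality and Pareto-optimality.* Agents only ever improve. Each leaves with her favourite among the resources not taken by those who left before her.

*Peak-invariance.* An agent's report is used only through $top_R(i)$. Two reports with the same peak therefore allow the same execution until that peak leaves the market.

*Non-bossiness and strategy-proofness.* Fix $i$ and the other reports, and always execute a cycle not containing $i$ when there is one. Call a state in which $i$ remains and there is no such cycle a *turn* of $i$. At a turn, every path leads to her resource, so she obtains whatever she points to. The whole execution is thus determined by her choices at her turns.

Her *window* at a turn is the set of remaining resources $r$ such that none of her remaining stopovers lies strictly between $r$ and the resource she holds. It consists of consecutive elements of $R$. She chooses the element $c$ of the window closest to her reported favourite $q=top_R(i)$.

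Her final resource $f$ belongs to $R$ and is at least as good as $c$ under her report. Hence
$$q\ge c\ \Rightarrow\ f\ge c,\qquad\qquad q\le c\ \Rightarrow\ f\le c. \tag{1}$$
So $c$ is also the element of the window closest to $f$. Two reports that give her the same final resource therefore lead, by induction, to the same choice at every turn. This proves non-bossiness.

Now suppose that the truthful report gives her $f$ and another report gives her $f'\ne f$. Let $c$ and $c'$ be the respective choices at the first turn where they differ, and assume by symmetry that $c<c'$. As $c$ is not the right end of the window, her true favourite in $R$ is at most $c$. As $c'$ is not the left end, her falsely reported favourite is at least $c'$, and (1) gives $f'\ge c'>c$. Therefore $f\succeq_i c\succ_i f'$. ∎

## 5 Cautious swap dynamics

We now turn to bilateral trade.

**Definition 2.** Consider a state in which agents $i$ and $j$ hold remaining resources $p$ and $q$ respectively, with $p<q$. Their swap-deal is *cautious* if
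$$top_R(i)\ge q\qquad\text{and}\qquad top_R(j)\le p .$$
A *cautious run* starts from the initial state and applies the following moves, in any order, until everybody has left:

- two agents perform a cautious swap-deal;
- an agent $i$ who holds $top_R(i)$ leaves with it.

The resulting allocation is a *cautious outcome*.

Some move is always available. If nobody can leave, the leftmost holder wants to move right and the rightmost holder wants to move left, so two neighbours in $R$ have a cautious swap-deal. Cautious deals are improving, so every run terminates.

An agent never changes direction during a run. After moving right, she prefers her resource to every remaining resource on its left, and symmetrically after moving left.

**Example 2.** Let agent 1 have the order $2\succ3\succ1$, and let agents 2 and 3 have the order $1\succ2\succ3$. The swap-deal between agents 1 and 3 is improving and leads to the Pareto-optimal allocation $\langle3,2,1\rangle$. It is not cautious, since agent 1 passes her peak while it is still on the market. The only cautious outcome is $\langle2,1,3\rangle$.

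An agent may still end up beyond her peak in a cautious run. She must first wait until the better resources that she passes have left the market.

**Proposition 2.** *If $x$ is a cautious outcome at $L$, then $x=M^W(L)$ for some choice of stopovers $W$.*

*Proof.* Take a cautious run leading to $x$, and let $W_i$ be the set of resources that $i$ holds during this run.

Suppose a deal of the run moves $i$ from $p$ to $q$. As she never changes direction, none of her stopovers lies strictly between $p$ and $q$. Moreover, $q$ is a stopover and her favourite remaining resource is at or beyond $q$. So she points to $q$.

Every deal of the run is thus a cycle of length two of $M^W$, and every departure is a cycle of length one. By Proposition 1, $M^W(L)=x$. ∎

## 6 Outcomes of admissible procedures

We can now state the main result.

**Theorem 1.** *For every number of agents, every single-peaked profile $L$ and every allocation $x$, the following are equivalent.*

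1. *$x=M(L)$ for some individually rational, Pareto-optimal, strategy-proof, non-bossy and peak-invariant procedure $M$.*
2. *$x$ is a cautious outcome at $L$.*
3. *$x=M^W(L)$ for some choice of stopovers $W$.*

Proposition 2 shows that 2 implies 3, and Proposition 1 shows that 3 implies 1. It remains to prove that 1 implies 2. For this purpose, we fix an admissible procedure $M$.

The obstacle comes from agents who end up beyond their peak. Each must wait for certain resources to leave the market. Delivering those resources may require another waiting agent to move, so the agents could block one another. We show that the axioms exclude this.

### 6.1 Tolerated envy

A *pattern* is a pair $(x,E)$, where $x$ is an allocation and each $E_i$ is either empty or an interval having $x_i$ as a neighbour. A profile *realizes* the pattern if the $E_i$ are its envy sets at $x$. Every pattern can be realized, and when $E_i\neq\emptyset$ we may choose any element of $E_i$ as the peak of $i$.

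A pattern is *tolerated* if $M$ returns $x$ at some profile realizing it. By Lemma 1, $M$ then returns $x$ at all such profiles, and any pattern with the same allocation and smaller sets is also tolerated.

We say that $E_k$ is *closed* in $(x,E)$ if $x_j\in E_k$ implies $E_j\subseteq E_k$.

**Lemma 2.** *Let $(x,E)$ be tolerated, and suppose that $E_k$ is not closed. Then $E_k$ has a neighbour $w\ne x_k$, and the pattern obtained by adding $w$ to $E_k$ is tolerated.*

*Proof.* Take $j$ with $x_j\in E_k$ and $E_j\not\subseteq E_k$. The interval $E_j\cup\{x_j\}$ meets $E_k$ without being contained in it. So $E_j$ contains a neighbour $w$ of $E_k$. We have $w\ne x_k$, since otherwise $j$ and $k$ would have an improving swap-deal at $x$.

Realize $(x,E)$ by a profile in which $k$ has peak $x_j$. Now let $k$ keep her ranking of $E_k$, but follow it by $w$ and then $x_k$. By strategy-proofness she receives $w$ or $x_k$. By peak-invariance $j$ still receives $x_j$.

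If $k$ received $w$, then $j$ and $k$ would have an improving swap-deal. So $k$ receives $x_k$, and by non-bossiness the outcome is still $x$. ∎

A *gap pattern* is a pattern $(x,U)$ in which every $U_i$ lies strictly between resources $i$ and $x_i$. We call $U_i$ the *gap* of $i$, and write
$$H=\{a: U_a\ne\emptyset\}.$$
For $a\in H$, let $v_a$ be the neighbour of $U_a$ other than $x_a$. On her way from resource $a$ to resource $x_a$, agent $a$ finds $v_a$ just before her gap and $x_a$ just after it. It may be that $v_a=a$.

A tolerated gap pattern is *maximal* if none of its gaps can be enlarged to give another tolerated gap pattern. Maximal patterns have the following property:

> (∗) For $a\in H$, the pattern obtained by adding $v_a$ to $U_a$ is not tolerated.

This follows from individual rationality if $v_a=a$, and from maximality otherwise. By Lemma 2 and (∗), all gaps of a maximal pattern are closed.

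For $a\in H$ we shall use two single-peaked orders, which differ only by the exchange of two consecutive entries:
$$\succ_a^+:\quad U_a,\ x_a,\ v_a,\ \dots\qquad\qquad \succ_a^-:\quad U_a,\ v_a,\ x_a,\ \dots$$
They rank $U_a$ in the same way, with a peak that we are free to choose. We refer to the choice between them as the *sign* of $a$.

**Lemma 3.** *Let $(x,U)$ be a maximal tolerated gap pattern, and let $a,k\in H$. If $v_a\in U_k$, then $x_a\in U_k$.*

*Proof.* Suppose that $v_a\in U_k$ and $x_a\notin U_k$. In particular $a\ne k$. The interval $\{v_a\}\cup U_a\cup\{x_a\}$ contains a neighbour of $U_k$, which differs from $v_a$.

If this neighbour were $x_k$, we would have $x_k\in U_a$. Since $U_a$ is closed, this would give $v_a\in U_k\subseteq U_a$, which is false. Hence
$$v_k\in U_a\cup\{x_a\}.$$

Choose $v_a$ as the peak of $k$. If $v_k\in U_a$, choose $v_k$ as the peak of $a$. Fix orders for the other agents whose envy sets at $x$ are their gaps. Write $(\pm,\pm)$ for the four profiles given by the signs of $a$ and $k$, in that order. The outcome at $(+,+)$ is $x$.

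At $(-,+)$, agent $a$ receives $v_a$ or $x_a$ by strategy-proofness. The second case would give the outcome $x$ by non-bossiness, contradicting (∗). So she receives $v_a$. In the same way, $k$ receives $v_k$ at $(+,-)$.

Since $v_a$ is the peak of $k$, peak-invariance shows that $a$ also receives $v_a$ at $(-,-)$. By strategy-proofness, she then receives $v_a$ or $x_a$ at $(+,-)$.

- Suppose she receives $v_a$ at $(+,-)$. She prefers $v_k$ to it, while $k$ holds $v_k$ and prefers $v_a$. This contradicts Pareto-optimality.
- Suppose she receives $x_a$ at $(+,-)$. Then $v_k\ne x_a$, so $v_k$ lies in $U_a$ and is her peak. By peak-invariance, $k$ also receives $v_k$ at $(-,-)$. At that profile $a$ and $k$ hold each other's peaks, which again contradicts Pareto-optimality. ∎

### 6.2 A parity argument

We would like to undo the last trades leading to $x$, by making an agent stop just before her gap. Changing the sign of one agent may, however, allow another to obtain a resource inside her own gap. The next lemma considers all combinations of signs at once, and finds a suitable one by counting.

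**Lemma 4.** *Let $(x,U)$ be a maximal tolerated gap pattern with $H\ne\emptyset$. There is an allocation $y\ne x$ with the following properties.*

- *(a) Each $y_i$ lies between $i$ and $x_i$, ends included, and $y_a\in\{v_a,x_a\}$ for all $a\in H$.*
- *(b) The gap pattern $(y,U')$ is tolerated, where $U'_i=U_i$ if $y_i=x_i$, and $U'_i=\emptyset$ otherwise.*
- *(c) For all $k\in H$ and all agents $j$, if $y_j\in U_k$ then $x_j\in U_k$.*

*Proof.* For each $j\notin H$, fix an order with peak $x_j$ that begins by running from $x_j$ to resource $j$. For $s\in\{+,-\}^H$, let $L^s$ be the profile formed by these orders and by the orders $\succ_a^{s_a}$ for $a\in H$. For each allocation $y$, set
$$F(y)=\{s\in\{+,-\}^H: M(L^s)=y\}.$$

The all-plus profile realizes $(x,U)$, so its sign vector belongs to $F(x)$. By (∗) and Lemma 1, no other vector does. Thus $|F(x)|=1$. The sets $F(y)$ partition a set of even size $2^{|H|}$. Hence there is an allocation $y\ne x$ for which $|F(y)|$ is odd.

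For this $y$, there is no $a\in H$ such that $F(y)$ is invariant under reversing the sign of $a$. Such a reversal would split $F(y)$ into pairs. We use this fact to prove (a) and (c).

(a) For $j\notin H$ the claim follows from individual rationality. Let $a\in H$, and suppose that $y_a\notin\{v_a,x_a\}$. Then her envy set at $y$ is the same under both signs. By Lemma 1, $F(y)$ is invariant under reversing her sign, a contradiction.

(b) Take any $s\in F(y)$. By (a), each agent's envy set at $y$ under $L^s$ contains $U'_i$. Now apply Lemma 1.

(c) Suppose that $y_j\in U_k$ and $x_j\notin U_k$. If $j\in H$, then $y_j=v_j$ by (a), which contradicts Lemma 3. So $j\notin H$. Her peak $x_j$ then belongs to her envy set at $y$ under every $L^s$.

By (a), $y_k$ is one of the two neighbours of $U_k$. Let $w$ be the other. The envy set of $k$ at $y$ is $U_k$ under one sign and $U_k\cup\{w\}$ under the other. Take any $s\in F(y)$.

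- If her envy set under $L^s$ is $U_k\cup\{w\}$, reversing her sign preserves the outcome by Lemma 1.
- If it is $U_k$, then it is not closed, because $j$ holds a resource in $U_k$ and envies $x_j\notin U_k$. By Lemma 2, adding $w$ gives a tolerated pattern. So reversing her sign again preserves the outcome.

Thus $F(y)$ is invariant under reversing the sign of $k$, a contradiction. ∎

### 6.3 Scheduling the swap-deals

Given a target allocation $x$, call a swap-deal *direct* if it moves both agents closer to their targets and neither moves past hers. A set of resources is *settled* when each of its elements is held by the agent to whom $x$ assigns it.

**Observation 1.** *Suppose a group of agents holds exactly the resources that $x$ assigns to its members. Then direct swap-deals within the group can bring every member to her target.*

Indeed, list from left to right the members who do not hold their targets. Their targets are among the resources they hold. The first must move right and the last must move left, so two consecutive ones must move towards each other. Their swap-deal is direct, and we repeat.

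**Definition 3.** A *schedule* for a gap pattern $(x,U)$ is a sequence of direct swap-deals, leading from the initial allocation to $x$, such that for every $a\in H$:

- agent $a$ never holds a resource of $U_a$;
- $U_a$ is settled just before the deal in which $a$ receives $x_a$.

In a schedule, an agent who holds her target takes part in no further deal.

**Lemma 5.** *Every tolerated gap pattern has a schedule.*

*Proof.* We use induction on $\sum_i|x_i-i|$. A schedule remains a schedule when gaps are made smaller, so we may assume that $(x,U)$ is maximal. If $H=\emptyset$, Observation 1 gives a schedule.

Otherwise take $y$ and $U'$ from Lemma 4. By (a) and $y\ne x$, we have $\sum_i|y_i-i|<\sum_i|x_i-i|$. By (b) and the induction hypothesis, $(y,U')$ has a schedule $\Sigma$.

Consider the permutation of the resources that sends $y_j$ to $x_j$ for every $j$. By (c) it maps each gap into itself. Therefore
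$$\text{each of its cycles is either contained in a given gap or disjoint from it.}\tag{2}$$
The *width* of a cycle is the distance between its leftmost and rightmost resources. Once all agents of a cycle hold their resources in $y$, we can *resolve* the cycle: we use Observation 1 to bring them to their resources in $x$. A cycle of length one needs no deal.

We insert these resolutions into $\Sigma$ as follows.

- Just before the deal of $\Sigma$ in which an agent $k$ with $U'_k\ne\emptyset$ receives $y_k=x_k$, resolve all unresolved cycles contained in $U_k$, by increasing width. If this applies to both agents of the deal, treat one and then the other.
- At the end of $\Sigma$, resolve all unresolved cycles, by increasing width.

In the first case, since $\Sigma$ is a schedule, every agent $j$ with $y_j\in U_k$ has already completed her part of $\Sigma$. In the second case every agent has. So the resolutions are feasible and do not affect the later deals of $\Sigma$. The new sequence ends at $x$. By (a), all its deals are direct with respect to $x$.

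It remains to check the two conditions of Definition 3 for each $a\in H$.

Suppose first that $y_a=x_a$. Then $a$ makes only her deals in $\Sigma$, so she avoids $U_a$. Just before she receives $x_a$, all cycles contained in $U_a$ have been resolved. By (2), $U_a$ is then settled.

Suppose now that $y_a=v_a$. During $\Sigma$, agent $a$ stays between resources $a$ and $v_a$. Her cycle $C$ contains $v_a$ and $x_a$, so by (2) it is disjoint from $U_a$. When $C$ is resolved, she therefore moves from $v_a$ to $x_a$ in a single deal.

Every cycle meeting $U_a$ is contained in $U_a$, and so is narrower than $C$. If $C$ is resolved at the end of $\Sigma$, these cycles are resolved before it. If $C$ is resolved as a cycle contained in some $U_k$, then the interval $U_k$ contains $v_a$ and $x_a$, hence all of $U_a$. These cycles are again resolved before $C$. In both cases $U_a$ is settled before $a$ receives $x_a$. ∎

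### 6.4 From schedules to cautious runs

Let $x$ be individually rational at $L$, with envy sets $E_i$. Agent $i$ *overshoots* if her peak lies strictly between $i$ and $x_i$. Since $i\notin E_i$, the whole of $E_i$ then lies strictly between $i$ and $x_i$.

If $i$ does not overshoot and $x_i>i$, individual rationality implies that her peak is at least $x_i$. The symmetric statement holds when $x_i<i$.

**Lemma 6.** *Let $x$ be individually rational and Pareto-optimal at $L$, with envy sets $E_i$. Let $(x,U)$ be a gap pattern such that*

- *$E_i\subseteq U_i$ for every agent $i$ who overshoots, and*
- *$x_j\in U_k$ implies $E_j\subseteq U_k$, for all $j$ and $k$.*

*If $(x,U)$ has a schedule, then $x$ is a cautious outcome at $L$.*

*Proof.* Perform the deals of the schedule. Before each deal, and at the end, repeat the following as long as possible: if an agent $i$ holds $x_i$ and $x_i=top_R(i)$, she leaves. Such an agent is needed in no later deal. While $i$ remains so does $x_i$, and hence $top_R(i)\in E_i\cup\{x_i\}$.

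Let $S$ be a gap or the set of all resources. We claim that if $S$ is settled, none of it remains after these departures. Otherwise, each remaining holder of a resource of $S$ prefers another remaining resource, which lies in $S$ by assumption. Following these preferences gives an improving cycle at $x$, contrary to Pareto-optimality. In particular, everybody leaves at the end.

Now consider a deal that moves $i$ to a resource $q$. By symmetry, assume she moves right, so that $q\le x_i$. We must show that $top_R(i)\ge q$.

- If $i$ does not overshoot, then $top_R(i)\ge x_i\ge q$.
- If $i$ overshoots and $q\ne x_i$, then $q$ lies to the left of $U_i\cup\{x_i\}$. This set contains $top_R(i)$.
- If $i$ overshoots and $q=x_i$, then $U_i$ is settled and has left the market. So $top_R(i)=x_i=q$.

Every deal is therefore cautious. ∎

*Proof of Theorem 1.* Let $x=M(L)$, with envy sets $E_i$. The pattern $(x,E)$ is tolerated. As long as the set of some overshooting agent is not closed in the current pattern, enlarge it by Lemma 2.

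This ends with a tolerated pattern $(x,E^*)$ in which $E_i\subseteq E_i^*$ for all $i$, and the sets of all overshooting agents are closed. By individual rationality $i\notin E_i^*$, so the set of an overshooting agent $i$ still lies strictly between $i$ and $x_i$.

Let $U_i=E_i^*$ if $i$ overshoots, and $U_i=\emptyset$ otherwise. Then $(x,U)$ is a tolerated gap pattern, so it has a schedule by Lemma 5. If $x_j\in U_k$, then $E_j\subseteq E_j^*\subseteq U_k$. By Lemma 6, $x$ is a cautious outcome. ∎

### 6.5 Consequences

Since cautious deals are improving, the reachability results of Beynier et al. extend from TTC and Crawler to the whole class.

**Corollary 1.** *At every single-peaked profile, the outcome of every admissible procedure is reachable from the initial allocation by improving swap-deals.*

The converse fails. In Example 2, the allocation $\langle3,2,1\rangle$ is reachable and Pareto-optimal, but no admissible procedure returns it. Such exclusions can only be caused by agents who end up beyond their peak.

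**Corollary 2.** *Suppose that no agent overshoots at $x$ under $L$. Then some admissible procedure returns $x$ at $L$ if and only if $x$ is individually rational and Pareto-optimal.*

*Proof.* Necessity is clear. For sufficiency, apply Observation 1 and Lemma 6 with all gaps empty, and then Theorem 1. ∎

For instance, let $n=2m$, let the first $m$ agents have peak $n$, and let the others have peak 1. Each of the $(m!)^2$ allocations in which the two groups exchange halves of the axis is returned by some admissible procedure.

## 7 Limits of the characterization

### 7.1 The additional axioms

Individual rationality, Pareto-optimality and strategy-proofness alone do not imply Corollary 1. Let $n=4$. Suppose agents 1, 2 and 4 report $3\succ4\succ2\succ1$ and agent 3 has peak 1. The construction of Goel and Tamura (2026, Lemma 2), applied to resources 1 and 3, gives a procedure with these three properties that returns $\langle4,2,1,3\rangle$ at this profile.

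No sequence of improving swap-deals leads there. Agent 4 would only give up resource 4 for resource 3, and everybody prefers 3 to 4.

Adding peak-invariance alone is not enough for Theorem 1.

**Proposition 3.** *For $n=5$, there is an individually rational, Pareto-optimal, strategy-proof and peak-invariant procedure that does not always return a cautious outcome.*

*Proof.* Let $B$ be the set of profiles in which:

- agents 1 and 2 have their peaks in $\{4,5\}$;
- agent 3 reports $2\succ1\succ3\succ4\succ5$;
- agent 4 has peak 5, and agent 5 has peak 2.

On $B$, the procedure returns $\langle4,3,1,5,2\rangle$ or $\langle5,3,1,4,2\rangle$, whichever gives agent 1 her peak. Elsewhere it follows TTC.

Its outcomes on $B$ are individually rational. They are Pareto-optimal, since they result from letting the agents choose in the order $5,1,3,4,2$. We also note that, on $B$, TTC gives resources 3, 1 and 2 to agents 1, 3 and 5 respectively.

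For peak-invariance, consider a change of report that preserves the agent's peak. If both profiles are in $B$ the outcome is unchanged, and if both are outside $B$ we use the peak-invariance of TTC. Otherwise the agent is agent 3 and her peak is resource 2. That resource is always assigned as in TTC.

Agents 3 and 5 always receive their TTC resources, so they cannot manipulate. For each other agent, we may assume that the remaining reports meet the conditions of $B$. Deviations between two profiles outside $B$ are covered by the strategy-proofness of TTC.

- Agent 1 receives her peak if it is 4 or 5. Otherwise, since TTC is strategy-proof, she receives something at least as good as resource 3, which she prefers to 4 and 5.
- Agent 2 receives resource 3 if her peak is at least 3. (When it is exactly 3, she forms a cycle with agent 3.) Otherwise she receives resource 1 or 2, and prefers it to 3. Neither kind of agent gains by imitating the other.
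- Agent 4 receives 4 or 5 if her peak is 5. With any other peak, individual rationality gives her a resource other than 5 that she weakly prefers to both 4 and 5. Again no imitation is profitable.

Finally, suppose a cautious run leads to $\langle5,3,1,4,2\rangle$ at a profile of $B$. Agent 2 makes a single deal, from resource 2 to resource 3, and resource 2 remains on the market until then. During that time agent 3 can only move to resource 2. So she is the partner of agent 2, obtains her peak and keeps it. This is a contradiction. ∎

### 7.2 Outcomes and procedures

The stopovers in Theorem 1 depend on the profile. One might hope that every admissible procedure is at least *sequential*. By this we mean that it repeatedly gives some agent her favourite remaining resource, choosing her on the basis of the current and past favourites only. All procedures $M^W$ are sequential.

Suppose two agents share a peak. When a sequential procedure first assigns a shared peak, it has seen nothing but the peaks. Some agent therefore fails to obtain her peak, whatever the lower rankings are. Admissible procedures need not behave in this way.

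**Proposition 4.** *For $n=12$, there are an admissible procedure and a list of peaks, not all distinct, such that every agent receives her peak at some profile with these peaks. In particular, this procedure is not sequential.*

The construction borrows a cyclic Boolean rule from the study of processes without causal order (Baumeler and Wolf, 2016).

*Proof.* Split the agents and their resources into three blocks of four consecutive ones, indexed modulo 3. Let $t_b=1$ if TTC, run within block $b$ on the restricted preferences, gives the first agent of the block its third resource. Let $t_b=0$ otherwise.

The procedure has two stages. First, block $b$ runs Crawler internally if $t_{b+1}=0$ and $t_{b+2}=1$, and runs TTC otherwise. Second, TTC is run on the whole market, starting from the resulting allocation. The procedure is individually rational and Pareto-optimal.

Fix an agent $i$ in block $b$ and the other reports. The procedure used in her block does not depend on her report. If it is Crawler, both other blocks use TTC whatever $t_b$ is. If it is TTC, then $t_b$ can be read from the first-stage allocation of her block. By non-bossiness within the block, her first-stage resource thus determines the entire first-stage allocation.

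Let $O$ be the set of resources she can obtain in the first stage. She receives her favourite in $O$. Write $\alpha=\min O$ and $\beta=\max O$, and let $q$ be her reported peak.

- If $q>\beta$, she enters the second stage with $\beta$ and ends at or to the right of $\beta$. The case $q<\alpha$ is symmetric.
- If $q\in O$, she receives $q$ and keeps it.
- Otherwise $q$ lies in an interval $U$ that is disjoint from $O$ and has both neighbours in $O$. She receives one of these neighbours, and her envy set is contained in $U$. We claim that she and all holders of $U$ keep their resources in the second stage.

To prove the claim, enlarge her envy set to $U$. The block's procedure tolerates this, by strategy-proofness and non-bossiness. It does not tolerate adding the other neighbour, which belongs to $O$. By Lemma 2, $U$ is closed within the block. As both neighbours of $U$ are in the block, the holders of $U$ envy nothing outside $U$ in the whole market. They can therefore trade only among themselves, which Pareto-optimality within the block excludes. Agent $i$ then cannot improve either.

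*Strategy-proofness.* If her true peak is in $[\alpha,\beta]$, she receives her favourite in $O$. Every report yields an element of $O$ or a resource outside $[\alpha,\beta]$, and none of these is better. If her true peak exceeds $\beta$, reports with peak at most $\beta$ yield a resource at most $\beta$, which is no gain. The other reports leave the first stage unchanged, and TTC is strategy-proof. A true peak below $\alpha$ is symmetric.

*Non-bossiness.* Her first-stage resource is the element of $[\alpha,\beta]$ closest to her final one. So her final resource determines the first stage, and TTC is non-bossy.

*Peak-invariance.* In the first two cases above, her peak determines the first stage, and TTC is peak-invariant. In the third case, peak-invariance within the block fixes the first-stage holder of $q$, who keeps it.

Finally, give the four agents of each block the peaks $3,4,2,2$, numbered within the block. Under TTC the second and fourth agents receive their peaks. The first agent does so exactly when the third prefers the first resource to her own. Each $t_b$ can therefore be chosen freely through the lower rankings.

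If all $t_b$ equal 1, the first, second and fourth agents of every block receive their peaks. If $t_{b+1}=0$ and $t_{b+2}=1$, Crawler gives the third agent of block $b$ her peak. In both cases these agents keep their peaks in the second stage. ∎

## 8 Conclusion

We have shown that, in single-peaked housing markets, the outcomes of individually rational, Pareto-optimal, strategy-proof, non-bossy and peak-invariant procedures are exactly the outcomes of cautious swap dynamics. A central authority bound by these axioms can reach nothing that the agents could not reach by improving bilateral deals. Conversely, any allocation that they reach cautiously is the outcome of a group strategy-proof procedure.

Three questions remain. The first is whether peak-invariance can be removed. It is used only in Lemmas 2 and 3, and we know of no counterexample without it. The second is to determine the possible outcomes under the three classical axioms alone, which by Section 7 can form a strictly larger set. The third is the complexity of deciding whether a given allocation is a cautious outcome, and of finding one that maximizes the average or minimum rank.
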